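# Mobility Can Make Greedy Gossip Slower than Randomized Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed network, the worst-case time that greedy gossip with eavesdropping (GGE) needs to halve the error is at most a constant times that of randomized gossip. We show that this fails when nodes move, even if every node knows its neighbors' values exactly. For any prescribed time-varying graph and any initial signal, a least-action formula determines, within a factor of 30, the expected squared error that either algorithm removes. The two amounts differ by a factor of at most $30d_{\max}$, where $d_{\max}$ is the maximum degree, and this order is attained in both directions. We then find the order of both halving times, at every speed, on a random geometric graph of radius $r$ visited by at most $3/r$ random-waypoint vehicles, for degrees of order $\Delta$ between $\log n$ and $\sqrt n$. With at least $\Delta^2$ vehicles, GGE is $\Theta(\Delta)$ times slower at intermediate speeds and $\Theta(\Delta)$ times faster at high speeds. A bounded number of extra hops does not remove the slowdown. Skipping a suitable fraction of the updates does: in this model, it makes the halving time of GGE order-optimal among all single-hop pairwise averaging rules.

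## I. Introduction and Background

In a gossip algorithm, nodes compute the average of their values through repeated pairwise averaging. In randomized gossip (RG), an activated node picks a uniformly random neighbor [2]. In greedy gossip with eavesdropping, introduced by Üstebay, Oreshkin, Coates and Rabbat [1], it picks the neighbor whose value differs most from its own.

From any given state, a greedy step removes at least as much error as a random one. On a fixed graph, GGE therefore inherits the spectral upper bound for RG, which is tight for RG. Since GGE uses no location information, its authors proposed it as a candidate for accelerating gossip in mobile networks.

We ask the opposite question: *can mobility turn the greedy choice into a handicap, and how large can the handicap be?* The one-step comparison still holds at every instant. Nevertheless, GGE can lose a factor of the order of the maximum degree, and no more.

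The loss occurs on the random geometric graphs for which GGE was designed. Take $n$ static sensors with degrees of order $\Delta$, and add $M$ vehicles that each make $v$ straight trips per unit time. Under the assumptions of Section IV, the time needed to halve the error has order

$$
\frac{n}{\Delta+M\min\{\kappa,\;v^2/\kappa\}},\qquad \kappa=1\text{ for RG},\quad \kappa=\Delta\text{ for GGE}.
$$

When $M\ge\Delta^2$, this gives the following comparison.

| Speed | Order of (GGE time)/(RG time) |
|---|---|
| $v\le\sqrt{\Delta/M}$ | $1$ |
| $\sqrt{\Delta/M}\le v\le\Delta/\sqrt M$ | $Mv^2/\Delta$ |
| $\Delta/\sqrt M\le v\le1$ | $\Delta$ |
| $1\le v\le\Delta$ | $\Delta/v^2$ |
| $v\ge\Delta$ | $1/\Delta$ |

At logarithmic degree, $O(\log^2n)$ vehicles thus suffice to make GGE slower than RG by a factor of order $\log n$. At larger degrees the factor reaches order $n^{1/5}$.

The intuition is that a vehicle is useful because it carries a value from far away. That value also makes it the greedy choice of the sensors it passes, and they average it away before it has traveled far. A vehicle that exchanges at rate $\kappa$ carries each value a distance of about $\min\{1,v/\kappa\}$, so it contributes $\kappa\min\{1,v/\kappa\}^2$ to diffusion.

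### A. Background and Related Work

The rate analyses of GGE [1], of sample greedy gossip [3] and of the local Gauss–Southwell rule [4] bound the progress of a single step on a fixed graph. Such bounds always favor the greedy choice, by a factor of up to $d_{\max}$. For changing topologies, polynomial worst-case bounds are known under repeated connectivity, including bounds for value-dependent load balancing [5]. These do not give the rate on a particular network.

The closest work on mobility is that of Sarwate and Dimakis [6]. They analyze RG when positions are drawn independently at every step, and show that a grid with $M$ fully mobile nodes needs $\Theta(n^2/M)$ exchanges at fixed accuracy. They leave the analysis of time-correlated models, including random waypoint, for future work. Flooding has been analyzed under random-waypoint mobility [7], but an additional contact can never delay flooding, so the present effect cannot arise there.

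We borrow several ideas from analysis. That faster local mixing can reduce long-range transport is the principle of Taylor dispersion [8]. Our action is modeled on the Brezis–Ekeland principle for gradient flows [9]. Space-time Poincaré inequalities have been used to prove decay for kinetic equations [10], where a similar non-monotone dependence on friction appears [11]. The greedy gradient norm below is the one defining the constant $\lambda_\infty$ of [12]. Our contributions are a two-sided formula for the random, nonlinear GGE process and the sharp comparisons that follow from it.

### B. Paper Organization

Section II defines the algorithms. Section III treats arbitrary time-varying graphs, and Section IV treats geometric graphs with vehicles. Section V covers multi-hop and lazy variants. Section VI concludes.

## II. Gossip on Time-Varying Networks

There are $N$ nodes. At time $t$ they form an undirected graph $G_t$, which need not be connected and which changes finitely often in bounded intervals. Node $s$ has neighbor set $\mathcal N_s(t)$ and degree $d_s(t)$. The graphs are prescribed in advance. If they are random, we condition on them.

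Each node has an independent rate-one Poisson clock. When the clock of $s$ ticks, it calls a neighbor $u$ with probability $p_{su}(t)$, and both nodes replace their values by $(x_s+x_u)/2$. A *rule* is any predictable choice of these probabilities with $\sum_up_{su}\le1$.

- RG uses $p_{su}=1/d_s$.
- GGE chooses uniformly among the neighbors that maximize $|x_u-x_s|$.

Isolated nodes do nothing. We grant GGE exact knowledge of the current neighbors' values, and we do not count the cost of obtaining it.

Let $x(0)=y$, and let $\bar y$ be the constant vector with the same mean. An exchange preserves the mean and decreases $\|x-\bar y\|^2$ by $(x_u-x_s)^2/2$. We study the expected squared error removed by time $T$,

$$
D(y,T)=\|y-\bar y\|^2-\mathbb E\|x(T)-\bar y\|^2,
$$

and the averaging time

$$
T_{ave}(\epsilon)=\sup_{y\ne\bar y}\ \inf\big\{t:\Pr\big(\|x(t)-\bar y\|\ge\epsilon\|y-\bar y\|\big)\le\epsilon\big\}.
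$$

For random networks, $D$ is conditional on the network, while the probability in $T_{ave}$ includes it. One unit of time corresponds to $N$ iterations on average. The labels $R$ and $G$ refer to RG and GGE.

## III. Convergence Analysis

### A. A Least-Action Formula

Consider arrays indexed by the ordered adjacent pairs of $G_t$. Write

$$
(\nabla x)_{su}=x_u-x_s,\qquad (\nabla^T\phi)_s=\sum_{u\in\mathcal N_s}(\phi_{us}-\phi_{su}).
$$

Each algorithm has a norm on arrays, listed here with its dual:

$$
|\xi|_R^2=\sum_s\frac1{d_s}\sum_u\xi_{su}^2,\qquad |\phi|_{R*}^2=\sum_sd_s\sum_u\phi_{su}^2,
$$

$$
|\xi|_G^2=\sum_s\max_u\xi_{su}^2,\qquad |\phi|_{G*}^2=\sum_s\Big(\sum_u|\phi_{su}|\Big)^2 .
$$

All of these depend on $t$, and isolated nodes contribute zero.

A *path* is a pair $(F,\phi)$ in which $F:[0,T]\to\mathbb R^N$ is Lipschitz, $\phi$ is bounded and measurable, and $F'=\nabla^T\phi$ almost everywhere. For $X\in\{R,G\}$, define

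$$
S_X(F,\phi)=\int_0^T\big(|\nabla F|_X^2+|\phi|_{X*}^2\big)\,dt,\qquad
\Phi_X(y,T)=\inf_{(F,\phi)}\big\{\|F(0)-y\|^2+S_X(F,\phi)\big\}.
$$

**Theorem 1.** *For every time-varying graph, every $y$ and $T$, and $X\in\{R,G\}$,*

$$
\tfrac25\,\Phi_X(y,T)\le D_X(y,T)\le12\,\Phi_X(y,T).
$$

*Remark 1.* A signal survives exactly when a cheap flow can keep it smooth as the graph changes. The greedy choice makes roughness more expensive. By duality, it also makes flows cheaper, and one-step bounds do not see this second effect.

*Proof of Theorem 1.* For any rule, let $a^2=\sum_{s,u}p_{su}(x_u-x_s)^2$, so that $D=\frac12\int_0^T\mathbb Ea^2\,dt$. With $J_{su}=p_{su}(x_u-x_s)$, the drift of $x$ is $-\frac12\nabla^TJ$.

Let $F$ be deterministic and Lipschitz, and let $b(t)\ge0$ satisfy $\sum p_{su}(F_u-F_s)^2\le b^2$. Expanding the square and applying Cauchy–Schwarz gives, for almost every $t$,

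$$
\begin{aligned}
\frac d{dt}\mathbb E\|x-F\|^2&=\mathbb E\Big[-\frac{a^2}2+\langle J,\nabla F\rangle+2\langle F',F-x\rangle\Big]\\
&\le\mathbb E\Big[-\frac{a^2}2+ab+2\langle F',F-x\rangle\Big].
\end{aligned}\tag{1}
$$

For rule $X$ we have $a=|\nabla x|_X$, and $\sum p_{su}\xi_{su}^2\le|\xi|_X^2$ for every $\xi$. Hence $|J|_{X*}\le a$, and we may take $b=|\nabla F|_X$.

Given a path, put $q=|\phi|_{X*}$. Then $\langle F',F-x\rangle=\langle\phi,\nabla F-\nabla x\rangle\le q(b+a)$. The last bracket in (1) is therefore at most

$$
-\frac{a^2}4+(b+2q)^2+2bq\le-\frac{a^2}4+6(b^2+q^2).\tag{2}
$$

Integrating gives $D_X/2\le\|F(0)-y\|^2+6S_X$, which proves the upper bound.

For the lower bound, take the path $F=\mathbb Ex$, $\phi=-\frac12\mathbb EJ$. It starts at $y$. By Jensen's inequality, its action is at most $\frac54\int_0^T\mathbb Ea^2\,dt=\frac52D_X$. ∎

### B. Comparing the Two Algorithms

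**Theorem 2.** *If all degrees are at most $d_{\max}$ during $[0,T]$, then for every $y$,*

$$
\frac{D_R(y,T)}{30\,d_{\max}}\le D_G(y,T)\le30\,d_{\max}\,D_R(y,T).
$$

*Remark 2.* Suppose one algorithm removes an expected fraction $\delta$ of the squared error of every signal in each of a sequence of time windows. Then the other removes a fraction of at least $\delta/(30d_{\max})$ in each window. Section IV-D shows that both inequalities have the right order.

*Proof of Theorem 2.* We have $|\xi|_R^2\le|\xi|_G^2\le d_{\max}|\xi|_R^2$. Dually, $|\phi|_{R*}^2/d_{\max}\le|\phi|_{G*}^2\le|\phi|_{R*}^2$. So $\Phi_G$ and $\Phi_R$ are within a factor $d_{\max}$ of each other, and Theorem 1 applies. ∎

## IV. Geometric Graphs with Vehicles

### A. Model and Averaging Times

Divide the unit torus into $m\times m$ square cells. Two nodes are adjacent when their distance is at most $r=3/m$. In particular, two nodes are adjacent if they lie in the same cell or in cells sharing a side.

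There are $n$ static *sensors* and $M$ *vehicles*. Put $\Delta=n/m^2$, and let $n_Q$ be the number of sensors in cell $Q$. We assume

$$
\log n\le\Delta\le\sqrt n,\qquad 1\le M\le m,\qquad \Delta/2\le n_Q\le2\Delta\ \text{ for all }Q.\tag{3}
$$

By the Chernoff bound, uniformly random sensors satisfy the last condition with high probability when $\Delta\ge10\log n$. We fix any placement that satisfies it.

Vehicle $i$ visits independent uniform waypoints $W_{i0},W_{i1},\dots$, independently of the other vehicles and of the clocks. Each *leg* lasts $1/v$, where $v>0$ is arbitrary. During leg $j$, the vehicle's position is

$$
z_i(t)=W_{ij}+(vt-j)U_{ij},
$$

where $U_{ij}\in[-\frac12,\frac12)^2$ represents $W_{i,j+1}-W_{ij}$. The $U_{ij}$ are independent and uniform. For each fixed $t$, the position $z_i(t)$ is uniform and independent of them.

From now on, $n$ exceeds a universal constant, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants. Set

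$$
\kappa_R=1,\qquad\kappa_G=\Delta,\qquad \rho_X=\frac{\Delta+M\min\{\kappa_X,\,v^2/\kappa_X\}}{n}.
$$

**Theorem 3.** *Under (3), for $X\in\{R,G\}$, every $v>0$ and $1/m\le\epsilon\le1/2$,*

$$
\frac1{\rho_X}\lesssim T^X_{ave}(\epsilon)\lesssim\frac{\log\epsilon^{-1}}{\rho_X}.
$$

The proof occupies the rest of this section. We drop the label $X$ when no confusion arises.

### B. Local Estimates

Call a time *uncrowded* if no cell contains more than eight vehicles. At such a time, all degrees are $\asymp\Delta$.

Split the time interval of a leg into $m$ equal parts. Crowding during one part requires nine vehicles in some $3\times3$ block of cells at the start of that part. Hence

$$
\Pr(\text{a given leg contains a crowded time})\le m^3\binom M9\Big(\frac9{m^2}\Big)^9\le m^{-5}.\tag{4}
$$

Let $Q(s)$ be the cell of node $s$, and let $\bar F_Q$ be the mean of $F$ over the sensors in $Q$. Let $L$ be the Laplacian of the $m\times m$ torus grid of cells, and put $\mathcal E(w)=w^TLw$. We use the standard spectral gap and effective resistance bounds for this grid [13]. With $\bar w$ the mean of $w$, they read

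$$
\sum_Q(w_Q-\bar w)^2\lesssim m^2\mathcal E(w),\qquad \max_{Q,Q'}(w_Q-w_{Q'})^2\lesssim\mathcal E(w)\log m.\tag{5}
$$

Below, the index $i$ ranges over vehicles.

**Lemma 1.** *At an uncrowded time, for all $F$ and all $H=\nabla^T\phi$,*

$$
\sum_{\text{nodes }s}(F_s-\bar F_{Q(s)})^2+\Delta\,\mathcal E(\bar F)+\kappa\sum_i(F_i-\bar F_{Q(i)})^2\lesssim|\nabla F|^2,\tag{6}
$$

$$
\Delta\sum_Q\bar H_Q^2+\frac1\kappa\sum_iH_i^2\lesssim|\phi|_*^2.\tag{7}
$$

*Proof.* By Jensen's inequality, the first two terms of (6) are $\lesssim\Delta^{-1}\sum_{s,u}(\nabla F)_{su}^2\asymp|\nabla F|_R^2\le|\nabla F|_G^2$. For RG, the third term is part of the first. For GGE,

$$
\Delta(F_i-\bar F_{Q(i)})^2\le2\sum_{\text{sensors }s\in Q(i)}(F_i-F_s)^2\le2\sum_{\text{sensors }s\in Q(i)}\max_u(\nabla F)_{su}^2,
$$

and each cell occurs for at most eight vehicles. This proves (6).

For RG, Cauchy–Schwarz gives $\|H\|^2\lesssim\Delta\sum\phi_{su}^2\asymp|\phi|_{R*}^2$, which implies (7). For GGE, put $g_s=\sum_u|\phi_{su}|$. The sum of $|H_u|$ over all nodes in $Q$ is at most twice the sum of $g_s$ over the $O(\Delta)$ nodes within distance $r$ of $Q$. Therefore

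$$
\sum_Q\Big(\sum_{u\in Q}|H_u|\Big)^2\lesssim\Delta\sum_sg_s^2=\Delta|\phi|_{G*}^2,
$$

which bounds both terms of (7). ∎

### C. Upper Bound

Let

$$
\Lambda=\frac nM\Big(\frac1\kappa+\frac\kappa{v^2}\Big),
$$

so that $1/\rho\asymp\min\{m^2,\Lambda\}$. Divide time into *blocks* of $4k$ legs, where $k=\lceil C_1m\log m/M\rceil$ and $C_1$ is a large universal constant. A block has length $\tau=4k/v$.

**Lemma 2.** *Suppose $\Lambda\le m^2$. Then $\tau\lesssim\Lambda$. Moreover, with probability at least $1-m^{-2}$, the trajectories in a given block are such that $\Phi(y,\tau)\gtrsim(\tau/\Lambda)\|y-\bar y\|^2$ on that block for all $y$.*

*Proof.* The hypothesis gives $M\kappa\ge\Delta$. Hence $\tau^2/\Lambda\lesssim\log^2m/(M\kappa\Delta)\le1$. Also $\Lambda\ge m^2/M\ge1$. Thus

$$
1+\tau+\tau^2\lesssim\Lambda.\tag{8}
$$

*Step 1: the trips form an expander on the cells.* Take the block to be $[0,\tau]$. Split each vehicle's legs into $k$ consecutive groups of four. Retain a group if its first and third legs both have $\|U\|_\infty\ge1/4$, which happens with probability $9/16$.

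Let $\nu$ be the measure $v\,dt$ on the pairs $(i,t)$ with $t$ in the first leg of a retained group of vehicle $i$. For such a pair, put $t'=t+2/v$, and let $P$ and $P'$ be the cells of vehicle $i$ at times $t$ and $t'$. With $\mu=Mk/m^2$, we claim that with probability at least $1-m^{-3}$,

$$
\int(w_P-w_{P'})^2d\nu\ge\frac\mu2\sum_Q(w_Q-\bar w)^2,\qquad
\int(w_P^2+w_{P'}^2)\,d\nu\le4\mu\sum_Qw_Q^2\tag{9}
$$

for all $w$.

The contributions of the $Mk$ groups depend on disjoint sets of waypoints, so they are independent. Given retention, $P$ and $P'$ are independent and uniform for each $t$. A leg with $\|U\|_\infty\ge1/4$ spends at most a fraction $4/m$ of its time in any cell. So each group contributes to the first quadratic form a positive semidefinite matrix of norm at most $16/m$. On mean-zero vectors, its expectation is $9/(8m^2)$ times the identity.

The matrix Chernoff bound [14] concerns independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose expected sum has least eigenvalue $\lambda$. It states that their sum has least eigenvalue at least $\lambda/2$, except with probability $de^{-\lambda/(8B)}$. So the first inequality in (9) fails with probability at most $m^2e^{-\mu m/128}$.

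In the second form, the coefficient of each $w_Q^2$ is a sum of independent variables in $[0,8/m]$ with total mean $9\mu/8$. It exceeds $4\mu$ with probability $e^{-\Omega(\mu m)}$. Since $\mu m\ge C_1\log m$, the claim follows.

By (4), with probability at least $1-m^{-2}$, the block satisfies (9) and is uncrowded throughout. Assume this from now on.

*Step 2: a space-time Poincaré inequality.* Let $(F,\phi)$ be a path with action $S$. Put $w_Q=\bar F_Q(0)$ and $\omega_Q=\sup_t|\bar F_Q(t)-w_Q|$. By (7) and Cauchy–Schwarz,

$$
\Delta\sum_Q\omega_Q^2\lesssim\tau S.\tag{10}
$$

For each pair $(i,t)$,

$$
|w_P-w_{P'}|\le\omega_P+\omega_{P'}+|\bar F_P(t)-F_i(t)|+|\bar F_{P'}(t')-F_i(t')|+|F_i(t)-F_i(t')|.
$$

Square this and integrate against $\nu$.

- By (9) and (10), the first two terms contribute $O(\mu\tau S/\Delta)$.
- By (6), the next two contribute $O(vS/\kappa)$.
- The square of the last is at most $2/v$ times the integral of $(F_i')^2$ over the group. Each group has $\nu$-mass at most one, so by (7) the contribution is $O(\kappa S/v)$.

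Apply the first inequality of (9), and multiply by $\tau\Delta/\mu=4n/(Mv)$. This gives

$$
\tau\Delta\sum_Q(w_Q-\bar w)^2\lesssim(\tau^2+\Lambda)S.
$$

Together with (6), (8) and (10), it yields

$$
\int_0^\tau\|F(t)-\bar w\mathbf 1\|^2dt\lesssim\Lambda S.\tag{11}
$$

*Step 3: conclusion.* Let $F^\circ$ be $F$ minus its mean over all nodes. This mean is constant in time. Since $\frac d{dt}\|F^\circ\|^2=2\langle\phi,\nabla F\rangle$, we have $\|F^\circ(t)\|^2\ge\|F^\circ(0)\|^2-S$. Then (8) and (11) give $\|F^\circ(0)\|^2\lesssim(\Lambda/\tau)S$. Finally,

$$
\|y-\bar y\|^2\le2\|F(0)-y\|^2+2\|F^\circ(0)\|^2\lesssim\frac\Lambda\tau\big(\|F(0)-y\|^2+S\big).\qquad∎
$$

*Proof of the upper bound in Theorem 3.* Suppose first that $\Lambda\le m^2$. Given the trajectories, the process is Markov. By Theorem 1, each block satisfying the conclusion of Lemma 2 multiplies the expected squared error by at most $1-c\tau/\Lambda$, for a universal $c>0$. Other blocks do not increase it. By Markov's inequality, at least half of any fixed number of blocks satisfy that conclusion, except with probability $2m^{-2}$.

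Suppose next that $\Lambda>m^2$. At uncrowded times, (5) and (6) give $\|x-\bar y\|^2\lesssim m^2|\nabla x|^2$. So at those times the expected squared error decays at rate $\gtrsim m^{-2}$. By (4) and Markov's inequality, at least half of any fixed interval is uncrowded, except with probability $2m^{-5}$.

In both cases there is a time $T\lesssim\rho^{-1}\log\epsilon^{-1}$ at which the conditional expected squared error is at most $\epsilon^4\|y-\bar y\|^2$, outside an event of probability at most $2m^{-2}$. The probability in the definition of $T_{ave}$ is then at most $2m^{-2}+\epsilon^2\le\epsilon$. ∎

### D. Lower Bound

Let $f(z)=\cos(2\pi z^{(1)})$, where $z^{(1)}$ is the first coordinate. Take $y_s=f(z_s)$ for a sensor at position $z_s$, and $y_i=0$ for every vehicle. By (3), $\|y-\bar y\|^2\asymp n$.

If $v\le\Delta$, let $\mathcal U$ be the event that all of $[0,m^2]$ is uncrowded. This interval meets at most $n+1\le2m^4$ legs, so (4) gives $\Pr(\mathcal U)\ge1-2/m$. If $v>\Delta$, let $\mathcal U$ be the sure event.

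**Lemma 3.** *For $T\le m^2$ there is a path, depending only on the trajectories, such that $\|F(0)-y\|^2\le M$ and*

$$
\mathbb E\big[\mathbf 1_{\mathcal U}\,S_X(F,\phi)\big]\lesssim Tn\rho_X.
$$

*For $X=G$ and any $h\ge1$, this remains true, with a constant depending on $h$, if the maximum in $|\nabla F|_G$ is extended to all nodes within distance $hr$.*

*Proof.* Suppose $v\ge\kappa$, and take $F\equiv y$, $\phi=0$. Pairs of sensors contribute $O(nr^2)=O(\Delta)$ to $|\nabla F|^2$. There are $O(M\Delta)$ sensor–vehicle pairs within range, each with a difference of at most one. For RG, each has weight $O(1/\Delta)$. Thus $|\nabla F|^2\lesssim\Delta+M\kappa$, as required. The same count applies at range $hr$.

Now suppose $v<\kappa$. We let each vehicle follow the field, by setting $F_i(t)=f(z_i(t))$. Its derivative $\beta_i=F_i'$ satisfies $|\beta_i|\lesssim v$. The vehicle will draw this amount from the sensors in its cell, and the sensors will spread the resulting deficit.

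*Step 1: the path.* Put $\sigma_Q=\sum_{i\in Q}\beta_i$ and $\gamma=vm$. Define $\psi$ by

$$
n_Q\psi_Q'=-\gamma\Delta(L\psi)_Q-\sigma_Q,\qquad\psi(0)=0.\tag{12}
$$

For a sensor $s\in Q$, set $F_s=f(z_s)+\psi_Q$ and

$$
\phi_{si}=\frac{\beta_i}{n_Q}\quad\text{for vehicles }i\in Q,\qquad
\phi_{su}=\frac{\gamma\Delta(\psi_Q-\psi_{Q'})}{2n_Qn_{Q'}}\quad\text{for sensors }u\in Q',
$$

where $Q'$ ranges over the four cells that share a side with $Q$. All other entries of $\phi$ vanish. Then $F'=\nabla^T\phi$ and $\|F(0)-y\|^2\le M$.

*Step 2: the correction is small.* We show that

$$
\mathbb E\int_0^T\Delta\,\mathcal E(\psi)\,dt\lesssim\frac{TM}n.\tag{13}
$$

Let $\mathsf N=\operatorname{diag}(n_Q)$ and $K_t=\exp(-t\gamma\Delta\mathsf N^{-1}L)\,\mathsf N^{-1}$. The matrix $K_t$ is symmetric. The exponential is a stochastic matrix, so $K_t$ is entrywise nonnegative with row sums at most $2/\Delta$. Multiplying (12) by $\psi_Q$, summing and integrating gives

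$$
\gamma\int_0^T\Delta\,\mathcal E(\psi)\,dt\le-\int_0^T\langle\sigma,\psi\rangle\,dt=\iint_{0<t'<t<T}\sigma(t)^TK_{t-t'}\,\sigma(t')\,dt'\,dt.
$$

Write $\sigma=\sum_i\beta_ie_{Q(i)}$, where $e_Q$ is a coordinate vector. Each summand has mean zero, because $\beta_i(t)$ is linear in the current displacement $U$, which has mean zero and is independent of $z_i(t)$. Summands that belong to different vehicles, or to legs at least two apart, are independent. Their cross terms therefore vanish in expectation.

In each remaining term, the vehicle's displacement between $t'$ and $t$ is $\theta U+\theta'U'$, where $\theta,\theta'\in[0,1]$ and $\theta+\theta'=v(t-t')$. Here $U$, $U'$ and $z_i(t')$ are independent. One of $\theta,\theta'$ is at least $v(t-t')/2$. So, given $z_i(t')$, the vehicle lies in any specified cell at time $t$ with probability at most $\min\{1,4/(\gamma(t-t'))^2\}$.

By the row-sum bound, the expectation of the term is

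$$
\lesssim\frac{v^2}\Delta\min\Big\{1,\frac1{\gamma^2(t-t')^2}\Big\}.
$$

The double integral thus has expectation $\lesssim TMv^2/(\Delta\gamma)$. Dividing by $\gamma$ proves (13).

*Step 3: the action.* By (12), $\sum_Qn_Q\psi_Q=-\sum_i(F_i(t)-F_i(0))$, which has absolute value at most $2M$. Since $\log m\le\Delta$, the second bound in (5) gives

$$
\max_Q\psi_Q^2\lesssim\Delta\,\mathcal E(\psi)+(M/n)^2.
$$

The cells of two sensors within range are joined by a chain of $O(1)$ neighboring cells. Only $O(M\Delta)$ nodes are vehicles or are within range of one. Hence

$$
|\nabla F|_R^2\le|\nabla F|_G^2\lesssim\Delta+\Delta\,\mathcal E(\psi)+M\Delta\max_Q\psi_Q^2.
$$

The same holds at range $hr$, with a constant depending on $h$. By (13) and $M^2\Delta/n=M^2/m^2\le1$, the expected integral is $\lesssim T\Delta$.

On $\mathcal U$, the definitions of the dual norms give

$$
|\phi|_*^2\lesssim\frac{Mv^2}\kappa+\gamma^2\Delta\,\mathcal E(\psi).
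$$

By (13), the last term has expected integral $\lesssim TMv^2/\Delta\le TMv^2/\kappa$. Adding the bounds proves the lemma. ∎

*Proof of the lower bound in Theorem 3.* Take $T=c/\rho\le m^2$, with $c$ a small constant. By Theorem 1 and Lemma 3,

$$
\mathbb E[\mathbf 1_{\mathcal U}D(y,T)]\le12M+O(cn)\le\tfrac14\|y-\bar y\|^2.
$$

Halving the error removes three quarters of the squared error. By Markov's inequality, this happens by time $T$ with probability at most $1/3+2/m<1/2$. So $T_{ave}(\epsilon)\ge T_{ave}(1/2)\ge T$. ∎

*Remark 3 (Theorem 2 is sharp).* Take $M\ge\Delta^2$, $v=1$ and $T=C/\rho_R$, with $C$ a large constant. For large $n$ we have $T\le m^2$. Theorem 3 gives $\mathbb E[\mathbf 1_{\mathcal U}D_R]\gtrsim n$, while Theorem 1 and Lemma 3 give $\mathbb E[\mathbf 1_{\mathcal U}D_G]\lesssim n/\Delta$. So some realization in $\mathcal U$, where $d_{\max}\asymp\Delta$, has $D_R>0$ and $D_G\lesssim D_R/d_{\max}$. Taking $v=\Delta$ and exchanging the two algorithms gives the opposite extreme.

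## V. Multi-hop and Lazy Greedy Gossip

The slowdown is forced by the one-step guarantee of GGE itself. Call a rule *$(h,\eta)$-greedy*, for $h\ge1$ and $0<\eta\le1$, if nodes may call partners up to $h$ hops away and every non-isolated node $s$ always satisfies

$$
\sum_up_{su}(x_u-x_s)^2\ge\eta\max_{u\in\mathcal N_s}(x_u-x_s)^2.
$$

This class contains the $h$-hop GGE of [1]. It also contains the rule that makes a greedy step with probability $\eta$ and a random step otherwise.

**Theorem 4.** *In the model of Section IV, every $(h,\eta)$-greedy rule has $T_{ave}(1/2)\ge c(h,\eta)/\rho_G$, where $c(h,\eta)>0$ depends only on $h$ and $\eta$.*

*Proof.* Inequality (1) holds with the sums taken over all pairs that can be called. Use the path of Lemma 3 for $X=G$, and let $b$ be its gradient norm at range $hr$. Since $|\nabla x|_G\le a/\sqrt\eta$, inequality (2) holds with $q=|\phi|_{G*}/\sqrt\eta$. Hence

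$$
\mathbb E[\mathbf 1_{\mathcal U}D]\le2M+C(h,\eta)\,Tn\rho_G.
$$

The argument ends as in the lower bound of Theorem 3. ∎

An optimal rule must therefore sometimes give up immediate progress. *Lazy GGE* with parameter $\alpha$ makes a greedy update at each tick with probability $\alpha$, and otherwise does nothing. Let

$$
T^\star=\frac n{\Delta+M\min\{v,\Delta\}},\qquad
\alpha^\star=\begin{cases}v/\Delta&\text{if }\Delta/M\le v\le\Delta,\\1&\text{otherwise.}\end{cases}
$$

**Theorem 5.** *In the model of Section IV, every single-hop rule has $T_{ave}(1/2)\gtrsim T^\star$, even if it knows all current values and all future trajectories. Lazy GGE with parameter $\alpha^\star$ has $T_{ave}(\epsilon)\lesssim T^\star\log\epsilon^{-1}$ for $1/m\le\epsilon\le1/2$.*

*Remark 4.* Take $v=1$ and $M\ge\Delta^2$. Using only a fraction $1/\Delta$ of the ticks makes GGE halve the error $\Theta(\Delta)$ times sooner, with $\Theta(\Delta^2)$ times fewer exchanges.

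*Proof of Theorem 5.* For any single-hop rule, (1) holds with $b=|\nabla F|_G$. Using $ab\le a^2/4+b^2$ and integrating gives

$$
D\le2\|F(0)-y\|^2+\int_0^T\big(2b^2+4\,\mathbb E\langle F',F-x\rangle\big)\,dt.
$$

Take $y$ as in Section IV-D. If $v\ge\Delta$, choose $F\equiv y$, for which $b^2\lesssim\Delta+M\Delta$. If $v<\Delta$, let $F$ equal $f$ at the current position of every node. Then $b^2\lesssim\Delta$. All values remain in $[-1,1]$, so $\langle F',F-x\rangle\lesssim Mv$.

In both cases $D\lesssim M+Tn/T^\star$. The lower bound follows from Markov's inequality as before.

After the time change $t\mapsto\alpha t$, lazy GGE becomes GGE at speed $v/\alpha$. For $\alpha=v/\Delta$, Theorem 3 bounds its averaging time by a constant times

$$
\frac\Delta v\cdot\frac n{M\Delta}\log\epsilon^{-1}=\frac n{Mv}\log\epsilon^{-1}.
$$

This is $\asymp T^\star\log\epsilon^{-1}$ when $\Delta/M\le v\le\Delta$. Outside that range, $1/\rho_G\asymp T^\star$ already. ∎

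## VI. Conclusion

On time-varying networks, the degree factor that GGE can gain over randomized gossip can also be lost. A least-action formula explains both possibilities, and both occur on a random geometric graph as the speed of a few vehicles varies. In that model, every bounded-hop rule that keeps a constant fraction of the greedy one-step guarantee shares the loss. A suitably lazy GGE has an order-optimal halving time among single-hop rules.

Three limitations remain. The sharp averaging times are for fixed accuracy and at most $3/r$ vehicles. The parameter $\alpha^\star$ depends on $v$, $M$ and $\Delta$, and we have not shown how to learn it. We have also not counted the transmissions needed to learn the values of newly arrived neighbors.
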